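# Distributed Optimal Control of the Obstacle Problem: a Lagrange Multiplier and an Exact Penalization in Dimensions Two to Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking-type control of the obstacle problem for the Laplacian, with bounded data and no control constraints. The complementarity condition between the state $y\ge\varphi$ and the reaction $\xi\ge 0$ has in general no Lagrange multiplier. We prove that it has one at every local solution when it is written as $\int\psi(y-\varphi)\,\xi=0$, and that this integral is an exact penalty. One may take $\psi(t)=t^\theta$ with $\theta<(4-n)/8$ in dimension $n=2,3$, and $\psi(t)=1/\log(1/t)$ near $0$ for $n=4$. No assumption on the contact set and no second-order condition is needed. The logarithm is optimal, and for $n\ge5$ no continuous $\psi$ works for all data. For global solutions with a target lying above an explicit bound on the optimal states, the critical exponent for $n=2,3$ is $(4-n)/6$.

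**Keywords:** Variational Inequalities, Optimal Control, Lagrange Multipliers, Exact Penalization.

**AMS subject classification.** 49K20, 49J40, 49M29

**1. Introduction.** This paper treats the distributed control of the obstacle problem as a mathematical program. The state $y$, the control $v$ and the reaction $\xi$ are linked by a linear equation and by the convex constraints $y\ge\varphi$, $\xi\ge0$. The only nonconvex constraint is
$$\int_\Omega (y-\varphi)\,\xi=0 .\tag{1.1}$$
We ask whether complementarity can be enforced by a Lagrange multiplier or, better, by a penalty that is linear in $\xi$ and has a finite parameter.

The reference optimality system is due to Mignot [14] and Mignot and Puel [15]. It has no multiplier for (1.1), and it says that the adjoint state $q$ is nonnegative on the contact set outside a set of zero capacity. Barbu [2] obtains weaker conditions by regularizing the inequality. Bergounioux and Dietrich [3], whose paper is our starting point, replace the inequality by one scalar constraint, built from a regularized gap function of the type introduced by Fukushima [8]. They observe that the usual constraint qualification fails, so they penalize and let the parameter tend to infinity. Their limit system does not contain the sign of $q$. Bergounioux and Mignot [4] then showed that classical multipliers may really fail to exist. Unbounded multipliers remain the rule in recent work on gap functions, see Bai, Zeng and Zhang [1].

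In finite dimensions, the penalty (1.1) is exact under strong stationarity and a second-order condition, see Ralph and Wright [16]. Hintermüller, Löbhard and Tber [10] study it in function space. Error bounds make the square root of the whole integral (1.1) exact, as in Luo, Pang and Ralph [13], but that penalty has infinite slope in $\xi$ and gives no pointwise information. Lower bounds for $q$ near the contact set serve as *hypotheses* in the sufficient conditions of Kunisch and Wachsmuth [12] and of Christof and Wachsmuth [6]. The latter authors noticed on an example that a negative value of $q$ at a single contact point produces a singular term in the expansion of the cost. They left the analysis of such terms open.

We show that this effect forces a lower bound on $q$. For the Laplacian, bounded data, unconstrained controls and $2\le n\le4$, every local solution satisfies
$$q+r\,\psi(y-\varphi)\ge0\quad\text{at every point of }\Omega\tag{1.2}$$
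for some number $r$. Here $\psi$ is a small power if $n\le 3$ and an inverse logarithm if $n=4$. The number $r$ is a multiplier for the constraint $\int\psi(y-\varphi)\xi=0$, which is equivalent to (1.1), and the corresponding penalty is exact. Both statements fail for $n\ge5$.

These results do not come from a constraint qualification or an error bound (Remark 5.2). We push the state down onto the obstacle by an amount modelled on the negative part of $q$. The new reaction yields a gain which is bounded below by a capacity, while the price is a squared $H^2$ norm. The two have the same scaling when $n=4$.

Section 2 gives the assumptions and the reformulation. Section 3 proves (1.2), with a constant that depends only on one-sided bounds for the data. This uniformity gives the exact penalization in Section 4. The last section derives a classical optimality system and gives the counterexamples.

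**2. Setting the problem.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, $u^\pm=\max(\pm u,0)$, and $(-\Delta)^{-1}$ for the inverse of the Dirichlet Laplacian. The following assumptions, called $(\mathcal H)$, hold throughout:

- $\Omega\subset\mathbb R^n$ is a bounded domain with smooth boundary, and $n\ge2$.
- $\varphi\in C^{1,1}(\bar\Omega)$ and $\varphi\le0$ on $\partial\Omega$.
- $f,y_d,v_d\in L^\infty(\Omega)$ and $\rho>0$.

Let $K=\{y\in H^1_0(\Omega)\mid y\ge\varphi\}$ and let $y=S(v)\in K$ solve $\langle-\Delta y-f-v,z-y\rangle\ge0$ for all $z\in K$. The problem is
$$\min\ J(y,v)=\frac12\|y-y_d\|^2+\frac\rho2\|v-v_d\|^2,\qquad y=S(v),\quad v\in L^2(\Omega).\tag{$\mathcal P$}$$
It has a global solution, since $S$ is weakly-strongly continuous. Local solutions are understood for the $L^2$ norm of $v$. The adjoint state of a local solution $(y^*,v^*)$ is $q^*=\rho(v_d-v^*)$.

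**2.1. Reformulation of the complementarity condition.** We call *gauge* a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. Consider the convex set
$$\mathcal C=\{(y,v,\xi)\in(H^2\cap H^1_0)\times L^2\times L^2\mid-\Delta y=f+v+\xi,\ y\ge\varphi,\ \xi\ge0\}.$$
On $\mathcal C$, the relation $y=S(v)$ is equivalent to $\int\psi(y-\varphi)\xi=0$. The penalized problem is
$$\min\ J_r(y,v,\xi)=J(y,v)+r\int_\Omega\psi(y-\varphi)\,\xi,\qquad(y,v,\xi)\in\mathcal C.\tag{$\mathcal P_r$}$$
We use three concave gauges:

- $(\Psi_1)$ $\ n\in\{2,3\}$ and $\psi(t)=t^\theta$ with $0<\theta<(4-n)/8$;
- $(\Psi_2)$ $\ n=4$ and $\psi(t)=1/\max\{2,\log(1/t)\}$;
- $(\Psi_3)$ $\ n\in\{2,3\}$ and $\psi(t)=t^\theta$ with $0<\theta<(4-n)/6$.

The third one goes with the following condition, which says that the target is out of reach:
$$y_d\ge S(\bar v)+\tau_0\ \text{ for some }\tau_0>0,\qquad\text{where }\bar v=v_d+\rho^{-1}(-\Delta)^{-1}(y_d-\varphi)^+.\tag{$\mathcal U$}$$
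It holds for large $\rho$ as soon as $\operatorname{ess\,inf}(y_d-S(v_d))>0$.

REMARK 2.1. *Put $T=-\Delta y-f-v_d$ and $b=(r/\rho)\psi(y-\varphi)$. A pointwise minimization in $(v,\xi)$ reduces $(\mathcal P_r)$ to minimizing*
$$\frac12\|y-y_d\|^2+\rho\sup_{z\ge-b}\Big[-(T,z)-\frac12\|z\|^2\Big]$$
*over $K\cap H^2$. For $\psi(t)=t$ and $\alpha=\rho/r$, the supremum is $\alpha^{-2}h_\alpha(y,v_d)$, where $h_\alpha$ is the dual functional of [3] computed with the $L^2$ norm. Thus we ask for which $\psi$ this dual regularization becomes exact.*

**2.2. Change of variables and localization.** We set
$$w=y-\varphi,\qquad p=v_d-v,\qquad g=-\Delta\varphi-f-v_d,\qquad w_d=y_d-\varphi.$$
For $b\in H^{-1}(\Omega)$, let $w=\Sigma(b)\in K-\varphi$ solve $\langle b-\Delta w,w'-w\rangle\ge0$ for all $w'\in K-\varphi$. Then $y=S(v)$ reads $w=\Sigma(g+p)$.

We recall some standard facts [17]. The map $\Sigma$ is order reversing and Lipschitz from $H^{-1}$ to $H^1$. For $b\in L^2$, $w=\Sigma(b)$ is the only element of $(K-\varphi)\cap H^2$ such that $\xi=b-\Delta w$ satisfies $\xi\ge0$ and $\xi w=0$. Moreover $\xi\le b^+$, so that $w\in C(\bar\Omega)$ if $b$ is bounded.

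LEMMA 2.1. *Let $(w^*,p^*)$ be a local solution. There exist $\delta>0$ and $\lambda\ge0$ such that $p^*$ minimizes $\frac12\|p\|^2+G(\Sigma(g+p))$ over all of $L^2(\Omega)$, where*
$$G(w)=\frac1{2\rho}\|w-w_d\|^2+\lambda\big[(\|w-w^*\|-\delta)^+\big]^2 .$$
*For a global solution one may take $\lambda=0$.*

*Proof -* Suppose that feasible pairs $(w_j,p_j)$ have a strictly smaller cost than $(w^*,p^*)$ and that $w_j\to w^*$ in $L^2$. Then $\limsup\|p_j\|\le\|p^*\|$. Every weak cluster point of $(p_j)$ lies in the closed convex set $\{p\mid\Sigma(g+p)=w^*\}$. By local optimality, $p^*$ is the unique element of least norm of this set. Hence $p_j\to p^*$ strongly, which contradicts local optimality.

So, for some $\delta>0$, $(w^*,p^*)$ is optimal among feasible pairs with $\|w-w^*\|\le2\delta$. It suffices to take $\lambda\delta^2\ge J(y^*,v^*)/\rho$. ■

The last term of $G$ is $\lambda$ times the squared distance to a ball. Therefore, with $L=\lambda+1/(2\rho)$,
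$$G'(w)=\rho^{-1}(w-w_d)+\lambda_w(w-w^*),\qquad0\le\lambda_w\le2\lambda,\tag{2.1}$$
$$G(w')\le G(w)+(G'(w),w'-w)+L\|w'-w\|^2 .\tag{2.2}$$

**3. A pointwise bound for the adjoint state.** In Sections 3.1 and 3.2, $g\in L^\infty(\Omega)$, $F\in L^2(\Omega)$ and $L\ge0$ are arbitrary. We consider $p\in L^2(\Omega)$, $w=\Sigma(g+p)$ and $\xi=g+p-\Delta w$, and we assume that
$$\frac12\|p'\|^2-\frac12\|p\|^2+(F,w'-w)+L\|w'-w\|^2\ge0\qquad\forall p'\in L^2(\Omega),\quad w'=\Sigma(g+p').\tag{3.1}$$
Functions of $H^1_0(\Omega)$ are extended by zero.

**3.1. Two consequences of optimality.** The first lemma is a part of the Mignot-Puel system. We recall the argument, which goes back to [14].

LEMMA 3.1. *Under (3.1), $p\in H^1_0(\Omega)$, $p\,\xi=0$, and*
$$(\nabla p,\nabla z)=(F,z)\quad\text{for all }z\in H^1_0(\Omega)\text{ such that }|z|\le cw\text{ for some }c,\tag{3.2}$$
$$-\Delta p^+\le F\chi_{\{p>0\}},\qquad-\Delta p^-\le-F\chi_{\{p<0\}}\qquad\text{in }\mathcal D'(\mathbb R^n).\tag{3.3}$$

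*Proof -* Take $p'=p+tk$ and let $t\downarrow0$. Since $\Sigma$ is Lipschitz, we get $|(p,k)|\le C\|k\|_{H^{-1}}$ for all $k\in L^2$. So $p\in H^1_0$. The same computation and the density of $L^2$ in $H^{-1}$ give
$$\langle k,p\rangle+(F,z)\ge0\quad\text{whenever }k\in H^{-1}\text{ and }\Sigma(g+p+tk)=w+tz\text{ for small }t>0.$$
Let $\mathcal T$ be the convex cone of the $z\in H^1_0$ with $z\ge-cw$ for some $c\ge0$. We make three choices of $k$.

- $k=\pm\chi_E\,\xi$ with $E$ measurable, and $z=0$. This gives $p\,\xi=0$.
- $k$ nonnegative on $\mathcal T$, and $z=0$. By the bipolar theorem, $p\in\overline{\mathcal T}$.
- $k=\Delta z$ with $z\in\mathcal T$ and $\xi z=0$. This gives $(\nabla p,\nabla z)\le(F,z)$, hence (3.2).

Let $0\le\phi\in C_c^\infty(\mathbb R^n)$. The last inequality applies to $z=\phi\min(p^+/\varepsilon,1)$. If $z_j\in\mathcal T$ tends to $p$, it applies to $-\phi\min(z_j^-/\varepsilon,1)$, and in the limit to $-\phi\min(p^-/\varepsilon,1)$. Dropping a nonnegative term, we obtain
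$$\int\min(p^\pm/\varepsilon,1)\,\nabla p^\pm\cdot\nabla\phi\le\pm\int F\phi\,\min(p^\pm/\varepsilon,1).$$
Letting $\varepsilon\to0$ gives (3.3). ■

The second lemma uses a finite perturbation and is the key step.

LEMMA 3.2. *Assume (3.1). Let $Q\in H^1_0$, $\kappa\in L^2$ and $\Phi\in H^2\cap H^1_0$ satisfy*
$$0\le Q\le\min(p^-,\Phi),\qquad\kappa\ge0,\qquad-\Delta Q\le\kappa\ \text{ in }\Omega.$$
*Suppose that $p\le0$ or that $\Phi$ has compact support in $\Omega$. Then for every $t>0$ there exists $U\in H^1_0$ such that $U\ge(Q-w/t)^+$ and*
$$\|\nabla U\|^2\le Ct\big(\|\kappa\|^2+\|\Delta\Phi\|^2\big)+\Big(\operatorname*{ess\,sup}_{\{\Phi>0\}}p^+\Big)\int_\Omega\kappa,\tag{3.4}$$
*where $C$ depends only on $\Omega$ and $L$.*

*Proof -* Let $W\in H^1_0$ solve the obstacle problem with load $t\kappa$ and upper obstacle $\min(w,t\Phi)$. We have $\Delta\min(w,t\Phi)\le\max(\Delta w,t\Delta\Phi)\in L^2$, so $W\in H^2$ by the Lewy-Stampacchia inequality [17]. The function $\nu_0=t\kappa+\Delta W$ is nonnegative and vanishes where $W<\min(w,t\Phi)$. Testing with $W^-$ gives $W\ge0$.

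Put $\nu=\nu_0\chi_{\{W<t\Phi\}}$ and $k=\Delta W-\nu$. Then $\nu$ vanishes outside $\{W=w\}\cap\{\Phi>0\}$. Moreover $k=-t\kappa$ on $\{W<t\Phi\}$ and $k=t\Delta\Phi$ a.e. on $\{W=t\Phi\}$. As $0\le W\le t\Phi$,
$$\|k\|^2+\|W\|^2\le Ct^2\big(\|\kappa\|^2+\|\Delta\Phi\|^2\big).\tag{3.5}$$

The function $w'=w-W$ satisfies $0\le w'\le w$, $\Delta w'=g+(p-k)-(\xi+\nu)$ and $(\xi+\nu)w'=0$. Thus $w'=\Sigma(g+p-k)$. By (3.2), $(F,W)=-(p,k+\nu)$. So (3.1) with $p'=p-k$ becomes
$$(p^-,\nu)\le(p^+,\nu)+\frac12\|k\|^2+L\|W\|^2.\tag{3.6}$$

Let $U=(Q-W/t)^+$. Then $(Q-w/t)^+\le U\le p^-$, and $U=0$ on $\{W=t\Phi\}$. Therefore
$$\|\nabla U\|^2=(\nabla(Q-W/t),\nabla U)\le(\kappa+\Delta W/t,U)=\frac1t(\nu,U)\le\frac1t(p^-,\nu).\tag{3.7}$$
If $p\le0$, then $(p^+,\nu)=0$. If $\Phi$ has compact support, so has $W$, and $\int\nu\le\int\nu_0=t\int\kappa$. In both cases (3.5)-(3.7) give (3.4). ■

**3.2. The main estimate.** The last term of (3.4) is controlled by the following theorem of Caffarelli, Jerison and Kenig [5], in the version without continuity assumption due to Velichkov [18]. *Let $u_1,u_2\in H^1(B_2)$ be nonnegative, with $u_1u_2=0$ and $\Delta u_i\ge-1$. Then for $0<R<1$*
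$$\prod_{i=1}^2\frac1{R^2}\int_{B_R}\frac{|\nabla u_i|^2}{|x|^{n-2}}\le C_n\Big(1+\int_{B_2}(u_1^2+u_2^2)\Big)^2.\tag{3.8}$$

THEOREM 3.1. *Assume (3.1) and*
$$g\le C_0\ \text{ and }\ F\ge-C_0\ \text{ in }\Omega,\qquad F\le C_0\ \text{ on }\{p>0\}.\tag{3.9}$$
*Suppose $(\Psi_1)$, or $(\Psi_2)$, or $(\Psi_3)$ together with $p\le0$. Then $p^-\le C\psi(w)$ in $\Omega$, where $C$ depends only on $\Omega$, $\psi$, $C_0$ and $L$.*

*Proof -* All constants below depend only on these quantities. By (3.3), $-\Delta p^\pm\le C_0$ in $\mathbb R^n$. Hence
$$p^\pm\le C_0(-\Delta)^{-1}1\le C\operatorname{dist}(\cdot,\partial\Omega)\quad\text{in }\Omega.\tag{3.10}$$
It follows that $w$ is continuous and that $\Delta w\le g+p\le C$. We identify $p^\pm$ with the limits of their means over balls, which exist at every point.

Fix $x_0\in\Omega$, center all balls at $x_0$, and put
$$m(s)=s^2+\sup_{B_s}p^- .$$
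As $p^-$ is bounded, it suffices to prove that $m(s)\le C\psi(s^2)$ whenever $0<s\le s_*$ and $s^2\ge w(x_0)$, for some small constant $s_*$. We only consider such $s$.

*Step 1: a capacity bound.* Suppose $B_{2s}\subset\Omega$ and let $a$ be the mean of $p^-$ over $B_{2s}$. The mean value inequalities show that
$$m(s)\le C(a+s^2)\tag{3.11}$$
and that the mean of $w$ over $B_{2s}$ is at most $C_1s^2$. We may assume $a>0$.

Let $Q,\kappa,\Phi$ be as in Lemma 3.2, with $Q=p^-$ on $B_{2s}$, and take $t=2C_1s^2/a$. The mean of $U$ over $B_{2s}$ is then at least $a/2$. The embedding $H^1_0(\Omega)\subset L^{2n/\sigma}(\Omega)$ holds for $n-2<\sigma\le n$, and also for $\sigma=2$ if $n=4$. For these $\sigma$ it gives $a^2s^\sigma\le C\|\nabla U\|^2$, so
$$a^2s^\sigma\le C\,\frac{s^2}a\big(\|\kappa\|^2+\|\Delta\Phi\|^2\big)+C\Big(\operatorname*{ess\,sup}_{\{\Phi>0\}}p^+\Big)\int\kappa .\tag{3.12}$$

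*Step 2: the case $(\Psi_3)$ with $p\le0$.* If $B_{2s}\not\subset\Omega$, then $m(s)\le Cs$ by (3.10). Otherwise choose $Q=p^-$, $\kappa=C_0$, $\Phi=C_0(-\Delta)^{-1}1$ and $\sigma=2-6\theta>n-2$. Then (3.12) gives $a^3\le Cs^{6\theta}$, and (3.11) concludes this case.

*Step 3: the two signs cannot both be large.* Let $R\le1/4$ and let $a^\pm$ be the means of $p^\pm$ over $B_{2R}$. Since $p^+p^-=0$, the Poincaré inequality and (3.8) give
$$a^+a^-=-\frac1{|B_{2R}|}\int_{B_{2R}}(p^+-a^+)(p^--a^-)\le CR^{2-n}\|\nabla p^+\|_{L^2(B_{2R})}\|\nabla p^-\|_{L^2(B_{2R})}\le CR^2 .$$
Now $\sup_{B_R}p^\pm\le C(a^\pm+R^2)$ and $a^\pm\le C$. Hence
$$m(R)\,\sup_{B_R}p^+\le CR^2 .\tag{3.13}$$

*Step 4: an inequality between two scales.* Let $R=s^{1/2}$ in case $(\Psi_1)$ and $R=s^{2/3}$ in case $(\Psi_2)$. We choose $s_*$ so that $8s\le R\le1/4$ for $s\le s_*$. With $M(s)=m(s)/\psi(s^2)$, we claim that
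$$M(s)\le C+C\,M(R)^{2/3}.\tag{3.14}$$
If $B_R\not\subset\Omega$, then $m(s)\le CR\le C\psi(s^2)$ by (3.10), and the claim holds. Otherwise let $\zeta\in C_c^\infty(B_{R/2})$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B_{2s}$. We apply Step 1 with
$$Q=\zeta p^-,\qquad\Phi=m(R)\,\zeta,\qquad\kappa=C_0\zeta+2|\nabla\zeta||\nabla p^-|+p^-|\Delta\zeta| .$$
To bound $\kappa$ we use the Caccioppoli inequality $\int_{B_\varrho}|\nabla p^-|^2\le C\varrho^{n-2}m(2\varrho)^2$.

- **Case $(\Psi_1)$.** Take $|D^i\zeta|\le CR^{-i}$ for $i=1,2$. Then
$$\|\kappa\|^2+\|\Delta\Phi\|^2\le Cm(R)^2R^{n-4},\qquad\int\kappa\le Cm(R)R^{n-2}.$$
By (3.13), the right-hand side of (3.12) is at most $Cs^{n/2}(m(R)^2/a+1)$. With $\sigma=n/2-4\theta>n-2$ we find
$$a^3\le Cs^{4\theta}\big(m(R)^2+a\big).$$
Since $m(R)=M(R)s^\theta$, this gives $a\le Cs^{2\theta}(1+M(R)^{2/3})$.

- **Case $(\Psi_2)$.** Put $\ell=\log(1/s)$ and take a logarithmic cut-off, with $|D^i\zeta|\le C\ell^{-1}|x-x_0|^{-i}$ for $i=1,2$. The support of $\nabla\zeta$ is covered by at most $C\ell$ dyadic shells. On each of them the integral of $|\nabla\zeta|^2|\nabla p^-|^2+m(R)^2|\Delta\zeta|^2$ is at most $Cm(R)^2/\ell^2$. Hence
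$$\|\kappa\|^2+\|\Delta\Phi\|^2\le C\big(m(R)^2/\ell+R^4\big),\qquad\int\kappa\le Cm(R)R^2 .$$
Now (3.12) with $\sigma=2$ and (3.13) give
$$a^3\le C\big(m(R)^2/\ell+s^{8/3}+as^{2/3}\big).$$
Since $m(R)\le CM(R)/\ell$, we get $a\le C\ell^{-1}(1+M(R)^{2/3})$.

In both cases (3.14) follows from (3.11).

*Step 5: iteration.* On $[s_*,1/4]$ the function $M$ is bounded by a constant $C^*$. We enlarge $C^*$ so that $C+C(C^*)^{2/3}\le C^*$, with $C$ from (3.14). Finitely many iterations of $s\mapsto R$ lead from $s$ into $(s_*,1/4]$, and they preserve the condition $s^2\ge w(x_0)$. Backward induction gives $M(s)\le C^*$. ■

**3.3. The multiplier rule.** We return to problem $(\mathcal P)$.

THEOREM 3.2. *Assume $(\mathcal H)$ and $(\Psi_1)$ or $(\Psi_2)$. Let $(y^*,v^*)$ be a local solution of $(\mathcal P)$. Then the means of $q^*$ over small balls converge at every point, and for this representative there exists $r>0$ such that*
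$$q^*+r\,\psi(y^*-\varphi)\ge0\quad\text{everywhere in }\Omega.\tag{3.15}$$
*In particular $q^*\ge0$ at every contact point. If $q^*\le0$, then (3.15) also holds for $(\Psi_3)$.*

*Proof -* By Lemma 2.1 and (2.2), $p^*=q^*/\rho$ satisfies (3.1) with $F=(w^*-w_d)/\rho\ge-w_d^+/\rho$. By (3.3), $p^*\ge-C$, so $w^*\le\Sigma(g-C)$ is bounded. Hence $F$ is bounded and Theorem 3.1 applies. ■

**4. Exact penalization.** Suppose that a feasible triple $(y^*,v^*,\xi^*)$ with bounded $y^*$ is a local solution of $(\mathcal P_r)$. Comparing it with $(y^*,v^*-t\chi_E,\xi^*+t\chi_E)$ shows that (3.15) holds almost everywhere. So the multiplier rule is necessary for exactness. We now prove exactness itself.

THEOREM 4.1. *Assume $(\mathcal H)$ and $(\Psi_1)$ or $(\Psi_2)$.*

*i. There exists $r_0$ such that, for all $r>r_0$, the problems $(\mathcal P)$ and $(\mathcal P_r)$ have the same optimal value and the same global solutions.*

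*ii. For every local solution $(y^*,v^*)$ of $(\mathcal P)$ there exist $r,\delta>0$ such that $J(y^*,v^*)\le J_r(y,v,\xi)$ for all $(y,v,\xi)\in\mathcal C$ with $\|y-y^*\|\le\delta$.*

*If $(\mathcal U)$ holds, assertion i is also true for $(\Psi_3)$.*

**4.1. Auxiliary problems.** Let $G$ be given by Lemma 2.1, with $\lambda=0$ for assertion i. The proof of Theorem 3.2 shows that $w^*$ is bounded. Put $\psi_j(t)=\min(\psi(t),jt)$ for $j\ge1$. For $\beta>0$, consider
$$\min\ \frac12\|p\|^2+G(w)+\beta\int\psi_j(w)\,\eta,\qquad w=\Sigma(g+p-\eta),\quad p\in L^2(\Omega),\quad0\le\eta\le j.\tag{$\mathcal Q_j$}$$
This problem has a solution, because $L^2$ is compactly embedded in $H^{-1}$ and $\psi_j$ is Lipschitz. We denote its value by $I_j$. For any admissible $(p,\eta,w)$ and $\tau>0$,
$$\eta=0\ \text{ on }\{w>\tau\}\quad\Longrightarrow\quad\hat w\le w\le\hat w+\tau,\qquad\text{where }\hat w=\Sigma(g+p).\tag{4.1}$$
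The first inequality is the monotonicity of $\Sigma$. For the second one, note that $\Delta w=g+p\ge\Delta\hat w$ on $\{w>\hat w+\tau\}$, and test with $(w-\hat w-\tau)^+$.

LEMMA 4.1. *Under the assumptions of Theorem 4.1, there exist $\beta$ and $C$, independent of $j$, such that every solution of $(\mathcal Q_j)$ satisfies $w\le C$ and $\eta=0$ on $\{w>C/j\}$.*

*Proof -* Subtracting $t\eta\chi_E$, with $0<t\le1$, from both $p$ and $\eta$ does not change $w$. Hence
$$p+\beta\psi_j(w)\le0\quad\text{a.e. on }\{\eta>0\}.\tag{4.2}$$
Next we freeze $\eta$. The concave function $\psi_j$ lies below its tangents. Together with (2.2), this shows that $p$ satisfies (3.1) with $g-\eta$ in place of $g$ and
$$F=G'(w)+\beta\psi_j'(w)\,\eta,$$
where $\psi'_j$ is the right derivative. These data need not be bounded uniformly in $j$ and $\beta$, but we shall see that they satisfy (3.9) uniformly.

Clearly $g-\eta\le\|g\|_\infty$. By (2.1), $F\ge-F_0$ with $F_0=w_d^+/\rho+2\lambda w^*$. So (3.3) gives $p^-\le p_0:=(-\Delta)^{-1}F_0$.

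Let $\tau=\tau_0$ if $(\mathcal U)$ is assumed and $\tau=1$ otherwise, and require $\beta\psi_1(\tau)>\|p_0\|_\infty$. By (4.2), $\eta=0$ on $\{w>\tau\}$. Then (4.1) yields
$$w\le\Sigma(g-p_0)+\tau\le C.\tag{4.3}$$
On $\{p>0\}$ we have $\eta=0$ by (4.2), so $F=G'(w)\le C$ there. This proves (3.9).

If $(\mathcal U)$ holds and $\lambda=0$, then $\Sigma(g-p_0)=S(\bar v)-\varphi$, and (4.3) gives $w\le w_d$. In that case $F\le0$ on $\{p>0\}$, and $p\le0$ by (3.3).

Thus Theorem 3.1 applies in all cases, and $p^-\le C_2\psi(w)$ with $C_2$ independent of $j$ and $\beta$. We also require $\beta>C_2$. On $\{\eta>0\}$, (4.2) gives $\beta\psi_j(w)\le C_2\psi(w)$. So either $w=0$, or $\psi_j(w)<\psi(w)$, which means $jw<\psi(w)\le C$. ■

**4.2. Proof of Theorem 4.1.** Let $I$ be the minimum of $\frac12\|p\|^2+G(\Sigma(g+p))$, and let $\beta$ be given by Lemma 4.1. By (4.1), a solution of $(\mathcal Q_j)$ satisfies $\|w-\Sigma(g+p)\|_\infty\le C/j$. As $G$ is Lipschitz on bounded sets, $I_j\ge I-C/j$.

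Now let $(w,p,\xi)$ correspond to any point of $\mathcal C$. Then $w\ge0$ and $\Delta w=g+p-\xi$, so $w=\Sigma(g+p-\xi)$. The pair $\eta_j=\min(\xi,j)$, $p_j=p-\xi+\eta_j$ is admissible for $(\mathcal Q_j)$ with state $w$, and $p_j\to p$ in $L^2$. Letting $j\to\infty$, we obtain
$$\frac12\|p\|^2+G(w)+\beta\int\psi(w)\,\xi\ge I.$$
The localization term of $G$ vanishes for $\|w-w^*\|\le\delta$, so this is assertion ii with $r=\rho\beta$.

For $\lambda=0$, it says that $J_{r_0}\ge\min(\mathcal P)$ on $\mathcal C$, with $r_0=\rho\beta$. Let $r>r_0$. The global solutions of $(\mathcal P)$ then solve $(\mathcal P_r)$. Conversely, a solution of $(\mathcal P_r)$ satisfies $(r-r_0)\int\psi(y-\varphi)\xi\le0$, so it is feasible and optimal for $(\mathcal P)$. ■

**5. Applications and counterexamples.**

**5.1. A classical optimality system.** Let $n\in\{2,3\}$, as in [3], and let $k>8/(4-n)$ be an integer. With a new variable $s\in C(\bar\Omega)$, problem $(\mathcal P)$ becomes the smooth program
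$$\min J(y,v),\qquad-\Delta y=f+v+\xi,\quad y-\varphi=s^k,\quad(s,\xi)=0,\quad s\ge0,\quad\xi\ge0.\tag{5.1}$$

COROLLARY 5.1. *Assume $(\mathcal H)$. Every local solution of $(\mathcal P)$ is a Karush-Kuhn-Tucker point of (5.1). More precisely, there exist $q^*\in H^1_0(\Omega)$, a finite measure $\mu^*$ and a number $r$ such that*
$$-\Delta q^*+\mu^*=y^*-y_d,\qquad q^*+\rho(v^*-v_d)=0,$$
$$s^*\mu^*=0,\qquad q^*+rs^*\ge0,\qquad(q^*+rs^*,\xi^*)=0.$$

*Proof -* Define $\mu^*$ by the first equation. It is a finite measure by (3.3), and it vanishes on the open set $\{s^*>0\}$ by (3.2). The inequality is (3.15) with $\theta=1/k$, and $q^*\xi^*=0$ by Lemma 3.1. These relations express the stationarity in $y$, $v$ and $\xi$ of the Lagrangian
$$J(y,v)+(q^*,\Delta y+f+v+\xi)-\langle\mu^*,y-\varphi-s^k\rangle+r(s,\xi).$$
Its derivative in $s$ is $k(s^*)^{k-1}\mu^*+r\xi^*=r\xi^*$, which is nonnegative and orthogonal to $s^*$. ■

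**5.2. Optimality of the gauges and of the dimension.**

THEOREM 5.1. *Let $\psi$ be a gauge and assume one of the following:*

*a. $n\in\{2,3\}$ and $\psi(t)=t^\theta$ with $\theta>(4-n)/6$;*

*b. $n=4$ and $\psi(t)\log(1/t)\to0$ as $t\to0$;*

*c. $n\ge5$.*

*Then there exist data satisfying $(\mathcal H)$ and $(\mathcal U)$ for which $(\mathcal P)$ has a unique global solution, and this solution violates (3.15) on a nonempty open set for every $r$. In particular, it is not a local solution of any $(\mathcal P_r)$.*

*Proof -* The three examples have a common form. Let $\Omega=B_1$. We shall choose a function $0\le w\in C^{1,1}(\bar\Omega)$ and a compact set $\Lambda\subset\Omega\cap\{w=0\}$, which is empty in cases b and c. Let $D=\Omega\setminus\Lambda$ and let $Z\in H^1_0(D)$ solve $-\Delta Z=1$ in $D$. For $\varepsilon>0$ we take
$$\varphi=-w,\quad y_d=1,\quad v_d=0,\quad\rho=1/\varepsilon,\quad f=-\varepsilon Z-\chi_\Lambda,\quad v^*=\varepsilon Z .$$
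Then $y^*=S(v^*)=0$, $\xi^*=\chi_\Lambda$ and $q^*=-Z$. Since $S(\bar v)\le(-\Delta)^{-1}|\bar v-v^*|\le C\varepsilon$, condition $(\mathcal U)$ holds for small $\varepsilon$.

For $h\in L^2(\Omega)$, the state $y=S(v^*+h)$ does not depend on $\varepsilon$, and
$$J(y,v^*+h)-J(0,v^*)\ge\frac1{2\varepsilon}\|h\|^2-\mathcal R(h),\qquad\mathcal R(h)=\int_\Omega y-(Z,h).$$
So $v^*$ is the unique global solution for small $\varepsilon$, provided that
$$\mathcal R(h)\le C\|h\|^2\qquad\forall h\in L^2(\Omega).\tag{5.2}$$

Let $E=\{y=\varphi\}$. We have $-\Delta y=h+\xi-\chi_\Lambda$ with $0\le\xi\le(C+|h|)\chi_E$. Let $u\ge0$ solve $-\Delta u=|h|$ in $\Omega\setminus\partial\Lambda$, with zero values on $\partial\Omega\cup\partial\Lambda$. The maximum principle gives $y\ge-u$ in $D$, so $E\cap D\subset\{w\le u\}$. As $Z$ is bounded,
$$(Z,\xi)\le\|h\|^2+C\int_{\{w\le u\}}Z .\tag{5.3}$$
If $\Lambda=\emptyset$, then $Z=(1-|x|^2)/(2n)$, $\mathcal R(h)=(Z,\xi)$ and $\|u\|_{H^2}\le C\|h\|$.

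**Case c.** Take $w=|x|^2$. By the Rellich inequality, which holds for $n\ge5$,
$$|\{w\le u\}|\le\int u^2|x|^{-4}\le C\|u\|_{H^2}^2 .$$
This proves (5.2). Since $q^*(0)<0=w(0)$, (3.15) fails near the origin.

**Case b.** Choose $s_i\in(0,1/4)$, $i\ge1$, and put $d_i=2^{-i}/\log(1/s_i)$. We let $s_i$ decrease so fast that
$$\psi(s_i^2)\le2^{-i}d_i,\qquad s_i\le d_i,\qquad d_{i+1}<d_i/4 .$$
Fix $\bar x\in\partial\Omega$ and put $x_i=(1-d_i)\bar x$. The balls $O_i=B_{d_i/2}(x_i)$ are disjoint. Let $\zeta_i\in C_c^\infty(O_i)$ be rescaled copies of one cut-off function, with $0\le\zeta_i\le1$ and $\zeta_i(x_i)=1$. The function
$$w=\Big(1-\sum_i\zeta_i\Big)|x-\bar x|^2+\sum_i\zeta_i\,\big(s_i^2+|x-x_i|^2\big)$$
belongs to $C^{1,1}(\bar\Omega)$. The part of the integral in (5.3) outside the balls is at most $C\int u^2|x-\bar x|^{-3}\le C\|h\|^2$.

Let $e_i$ be the measure of $O_i\cap\{w\le u\}$, and suppose $e_i>0$. On $O_i$ we have $w\ge c(s_i^2+|x-x_i|^2)$, so the mean of $u$ over this set is at least $c(s_i^2+\sqrt{e_i})$. We use the critical Sobolev inequality $\|u\|_{L^l}\le C\sqrt l\,\|u\|_{H^2}$ with $l=\log(1/e_i)\ge2$. It gives $s_i^4+e_i\le C\log(1/e_i)\|h\|^2$. Distinguishing $e_i\ge s_i^4$ from $e_i<s_i^4$, we deduce
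$$e_i\le C\,\frac{e_i\log(1/e_i)}{s_i^4+e_i}\,\|h\|^2\le C\log(1/s_i)\,\|h\|^2 .$$
Since $Z\le Cd_i$ on $O_i$ and $\sum d_i\log(1/s_i)=1$, (5.2) follows. Finally $\psi(w(x_i))/Z(x_i)\le C2^{-i}$, so (3.15) fails near $x_i$ for large $i$.

**Case a.** Choose $\gamma$ with $(4-n)/3<\gamma<\min(1,2\theta)$. There is a convex circular cone whose complement carries a positive harmonic function, homogeneous of degree $\gamma$ and vanishing on the boundary. Indeed, when the cone shrinks from a half-space to a ray, this degree decreases continuously from $1$ to $1/2$ if $n=2$, and from $1$ to $0$ if $n=3$.

Let $\Lambda\subset B_{1/2}$ be a convex body which coincides with this cone near its vertex $0$, and whose boundary $\Gamma$ is smooth elsewhere. Take $w=\operatorname{dist}(\cdot,\Lambda)^2\in C^{1,1}$. By Hopf's lemma and comparison, $Z\ge c|x|^\gamma$ near $0$ on the exterior axis of the cone, where $w=|x|^2$. So (3.15) fails, and it remains to prove (5.2).

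Let $a$ be the sum of the two traces of $|\nabla u|$ on $\Gamma$. We first show that
$$\int_\Gamma a^3+\int_{\{w\le u\}}w\le C\|h\|^3 .\tag{5.4}$$
Because $\Lambda$ is convex, the $H^2$ norm of $u$ in its interior is at most $C\|h\|$, see [9]. This bounds the interior trace.

In $D$, consider a smooth piece of $\Gamma$ and normal segments of a fixed small length. Let $A$ be the maximum of $|\nabla u|$ on each segment. Integration along the segments and the embedding $H^1\subset L^4$ give
$$\int A^3\le C\int\big(|\nabla u|^3+|\nabla u|^2|D^2u|\big)\le C\|u\|^3_{H^2}.$$
On a segment, $w\le u$ implies $\operatorname{dist}(\cdot,\Lambda)\le A$. Away from $\Gamma$ we have $w\chi_{\{w\le u\}}\le Cu^3$. Hence, away from the vertex, both terms of (5.4) are bounded by the cube of a local $H^2$ norm of $u$.

Near the vertex we use a weighted estimate of the type introduced by Kondrat'ev [11]. Put $b=(n+8)/6\in(1,2)$, so that $3(b-n/2)=4-n$. We claim that
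$$\big\||x|^{-b}u\big\|_{L^2(D)}\le C\|h\| .\tag{5.5}$$
After a cut-off, we may replace $u|_D$ by a function $\tilde u$ supported near $0$, with $-\Delta\tilde u=\tilde h$ in the complement of the cone and $\|\tilde h\|\le C\|h\|$. Hardy's inequality holds in that complement with the constant $(\gamma+n/2-1)^2$. Testing with $\omega^2\tilde u$, where $\omega=(|x|+\tau)^{1-b}$, we find
$$\big[(\gamma+n/2-1)^2-(b-1)^2\big]\,\big\|\omega\tilde u/|x|\big\|^2\le(\tilde h,\omega^2\tilde u)\le\|\tilde h\|\,\big\|\omega\tilde u/|x|\big\| .$$
The bracket is positive because $\gamma>(4-n)/3$. Letting $\tau\to0$ gives (5.5).

Now $w$ is homogeneous of degree two near $0$. By scaling, the shell $D\cap\{\varrho<|x|<2\varrho\}$ contributes at most $C\varrho^{n-4}N_\varrho^3$ to (5.4), where $N_\varrho$ is the $H^2$ norm of $u(\varrho\,\cdot)$ on a slightly larger rescaled shell. Local elliptic estimates [7] give
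$$N_\varrho\le C\varrho^{\,b-n/2}\Big(\big\||x|^{-b}u\big\|_{L^2(D_\varrho)}+\|h\|_{L^2(D_\varrho)}\Big),\qquad D_\varrho=D\cap\{\varrho/4<|x|<8\varrho\}.$$
The powers of $\varrho$ cancel. Summing over dyadic $\varrho$ and using (5.5), we obtain (5.4).

For $h\equiv t$ we have $u=tZ$ in $D$. So (5.4) shows that $|\nabla Z|\in L^3(\Gamma)$ and that $\int_{\{w\le tZ\}}w\le Ct^3$. Summing over the sets $\{2^{-i-1}tZ<w\le2^{-i}tZ\}$, $i\ge 0$, gives $\int_{\{w\le tZ\}}Z\le Ct^2$. For $h\neq0$ and $t=\|h\|$ it follows that
$$\int_{\{w\le u\}}Z\le\int_{\{w\le tZ\}}Z+\frac1t\int_{\{w\le u\}}w\le C\|h\|^2 .\tag{5.6}$$

The vertex has zero capacity, so Green's formula applies:
$$\mathcal R(h)=(Z,\xi)+\int_\Lambda y+\int_\Gamma y\,|\nabla Z| .$$
The first term is bounded by (5.3) and (5.6). For the second one, we test the equation of $y$ with $y$. As $\xi y\le0$, we get $\|\nabla y\|^2+\int_\Lambda y\le(h,y)$, so $\int_\Lambda y\le C\|h\|^2$.

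For the third term, let $V=(y-u)^+$. Then $\xi V=0$, and $V=y$ on $\Gamma$. In $\Omega$ we have $-\Delta u=|h|-a\,dS_\Gamma$, so testing the equation of $y-u$ with $V$ gives
$$\|\nabla V\|^2+\int_\Lambda V\le\int_\Gamma aV .$$
The $W^{1,1}$ trace inequality for $V^{3/2}$, followed by the Young and Poincaré inequalities, yields
$$\int_\Gamma V^{3/2}\le C\int_\Lambda\big(V^{1/2}|\nabla V|+V^{3/2}\big)\le C\int_\Gamma aV .$$
Hence $\|y\|_{L^{3/2}(\Gamma)}\le C\|a\|^2_{L^3(\Gamma)}\le C\|h\|^2$. Since $|\nabla Z|\in L^3(\Gamma)$, (5.2) is proved. ■

REMARK 5.1. *Theorems 4.1 and 5.1 determine the critical dimension and the optimal gauge for $n=4$. Under $(\mathcal U)$ they also determine the critical exponent $(4-n)/6$ for $n=2,3$, leaving aside the endpoint. For general targets and $n=2,3$ we have not found the critical exponent: we only show that it lies between $(4-n)/8$ and $(4-n)/6$. The loss comes from the last term of (3.4).*

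REMARK 5.2. *Arbitrary convex control constraints cannot be allowed. Take the data of case c in any dimension $n\ge2$, and impose $v=v^*$. Along $\xi=t\chi_{B_\delta}$, the derivative of $J_r$ at $t=0$ is $\int_{B_\delta}(r\psi(|x|^2)-Z)$. It is negative for small $\delta$, whatever $r$ and the gauge. The same points show that $\int\psi(y-\varphi)\xi$ does not bound $\|y-S(v)\|$ up to a constant, so Theorem 4.1 cannot be derived from an error bound of this kind.*
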